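\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\dom}{\mathcal D}
\newcommand{\fil}{\mathcal F}
\newcommand{\Z}{\mathbf Z}
\newcommand{\ee}{\mathbf e}
\newcommand{\reach}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Global null controllability of the nonlinear backward stochastic stabilized Kuramoto--Sivashinsky system for data with Gaussian tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
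\maketitle

\begin{abstract}
We prove that the backward stochastic stabilized Kuramoto--Sivashinsky system on an interval, with its convection term left untruncated, is globally null controllable in any positive time. We use one square-integrable control, supported in an arbitrary nonempty open set and acting on the drift of either equation. The terminal datum may have any size, provided that its norm has Gaussian tails. The noise coefficients are bounded and adapted, and the one in the heat equation is independent of the space variable. The proof rests on two facts. For large solutions, convection makes the fourth-order component negligible compared with the heat component. Moreover, a large control used only on a rare event shifts the state of a backward equation on the whole probability space. The same mechanism gives adapted null controls for the Burgers equation on the circle, including for deterministic data that no deterministic control can steer to zero.
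\end{abstract}

\tableofcontents

\section{Introduction}

Malomed, Feng and Kawahara \cite{MFK} introduced the stabilized Kuramoto--Sivashinsky system
\begin{equation}\label{det}
\begin{cases}
u_t+\gamma u_{xxxx}+u_{xxx}+\lambda u_{xx}+uu_x=v_x,\\
v_t-\Gamma v_{xx}+cv_x=u_x,
\end{cases}
\end{equation}
where $\gamma,\Gamma>0$, to describe waves on layered liquid films. On an interval, small data can be steered to zero by one localized control, placed in the first equation \cite{CMP} or in the second \cite{CC}. These results come from linearization and give no information on large data in a short time.

Hern\'andez-Santamar\'ia and Peralta \cite{HP} began the study of the stochastic versions of \eqref{det}. They proved that the \emph{linear} backward system is null controllable from the fourth-order equation. Their first two closing questions \cite[Section 4]{HP} concern the nonlinear backward system and control from the heat equation. For the former they suggest a \emph{statistical} local result, as in \cite{HLP22}. In such a result the data are small, the nonlinearity is truncated, and the truncation is inactive only with high probability.

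The linear theory of backward stochastic parabolic equations is well developed; see \cite{BRT,TZ} for second-order equations, \cite{Wang,EOR} for fourth-order ones, and \cite{Fad} for a rank condition for systems. Less is known for nonlinear equations. Global null controllability holds for heat equations with globally Lipschitz nonlinearities \cite{HLP23}, and a local result for semilinear backward heat equations is proved in \cite{HLP24}. In both cases the nonlinearity is treated as a perturbation.

Here we answer the two questions of \cite{HP} for the true nonlinearity, with probability one, and without a smallness condition. The convection term is one of the tools of the proof.

\subsection{Statement of the main results}

Let $T>0$, $\dom=(0,1)$, $Q=\dom\times(0,T)$ and $\Sigma=\{0,1\}\times(0,T)$, and let $\dom_0\subset\dom$ be open and nonempty. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\fil,\PP)$, with augmented natural filtration $\{\fil_t\}$. The subscript $\fil$ indicates a space of progressively measurable processes, and $\E_t$ is the conditional expectation given $\fil_t$. We put
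\[
H=L^2(\dom)^2,\qquad V=H_0^2(\dom)\times H_0^1(\dom).
\]
The norms of $H$ and $L^2(\dom)$ are both written $\|\cdot\|$. For a random variable $\xi$, $\|\xi\|_\infty$ is the essential supremum of $\|\xi\|$.

\subsubsection{Global controllability of the coupled system}

We consider
\begin{equation}\label{sys}
\begin{cases}
\dd y-(\gamma y_{xxxx}-y_{xxx}+y_{xx}+yy_x)\dd t=(z_x-d_1Y-d_2Z+\chi_{\dom_0}h_1)\dd t+Y\dd W&\text{in }Q,\\
\dd z+\Gamma z_{xx}\dd t=(z_x+y_x-d_3Z+\chi_{\dom_0}h_2)\dd t+Z\dd W&\text{in }Q,\\
y=y_x=z=0&\text{on }\Sigma,\\
y(T)=y_T,\quad z(T)=z_T&\text{in }\dom.
\end{cases}
\end{equation}
There is a single control $h$. We fix $i\in\{1,2\}$ and set $(h_1,h_2)=h\ee_i$, where $\ee_1=(1,0)$ and $\ee_2=(0,1)$. Without $yy_x$, and with $i=1$, this is the backward system of \cite{HP}. If $Y=Z=h=0$, then $-(y,z)(T-t,1-x)$ solves \eqref{det} with $\lambda=1$ and $c=-1$.

\begin{defi}\label{defsol}
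A solution of \eqref{sys} consists of processes
\[
X=(y,z)\in L^4_\fil(\Omega;C([0,T];H))\cap L^2_\fil(0,T;V),\qquad \Z=(Y,Z)\in L^2_\fil(0,T;H)
\]
that satisfy the integrated form of \eqref{sys} in $V'$. The same definition is used on subintervals.
\end{defi}

\begin{theo}\label{main}
Assume that $d_1,d_2\in L^\infty_\fil(0,T;L^\infty(\dom))$ and $d_3\in L^\infty_\fil(0,T;\R)$. Let $T>0$, the nonempty open set $\dom_0$, and $i\in\{1,2\}$ be arbitrary. Let $(y_T,z_T)$ be an $\fil_T$-measurable $H$-valued random variable such that
\begin{equation}\label{gauss}
\E\exp\big(c\,\|(y_T,z_T)\|^2\big)<\infty\quad\text{for some }c>0.
\end{equation}
Then there is a control $h\in L^2_\fil(0,T;L^2(\dom_0))$ for which \eqref{sys} has exactly one solution, and this solution satisfies
\[
y(0)=z(0)=0\quad\text{in }\dom,\quad\PP\text{-a.s.}
\]
\end{theo}

Condition \eqref{gauss} holds for every bounded datum and every $H$-valued Gaussian datum.

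The idea is as follows. A control of large amplitude can create a state of the form $M(0,g)+O(M^{5/6})$, where $g$ ranges over a dense subset of $L^2(\dom)$. The first component is of lower order because of the convection term. We use this control only on an event of probability $1/M$, determined by a very short increment of $W$. When the backward equation crosses this short interval, it essentially takes a conditional expectation. The state is therefore shifted by $(0,g)+o(1)$, uniformly on $\Omega$. We thus obtain impulses on the heat equation that act on all of $\dom$. Two such impulses move $y$ through the coupling $z_x$.

\subsubsection{Adapted versus deterministic controls}

Our controls are random even when the datum is deterministic and $d_1=d_2=d_3=0$. For a linear equation this would bring nothing, since the expectation of a null control would again be a null control. The next result shows that the difference is real for nonlinear equations. On the circle $\TT=\R/\mathbb Z$, consider
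\begin{equation}\label{burg}
\dd y+(y_{xx}-yy_x)\dd t=\chi_{\dom_0}h\dd t+Y\dd W,\qquad y(T)=y_T.
\end{equation}

\begin{theo}\label{thburg}
Let $\dom_0\subset\TT$ be a nonempty open arc. For every $T>0$ and every deterministic $y_T\in H^1(\TT)$, there are $h\in L^2_\fil(0,T;L^2(\dom_0))$ and a solution of \eqref{burg}, with $y$ bounded, such that $y(0)=0$.
\end{theo}

For deterministic $h$, equation \eqref{burg} is the viscous Burgers equation in reversed time. Guerrero and Imanuvilov \cite{GI} proved that, for some $T$ and some $H^1$ datum, this equation cannot be steered to zero on an interval, even by controls at both ends. If $\dom_0$ is not dense, their result applies to the complementary arc. Theorem \ref{thburg} is then false for deterministic controls.

\subsection{Outline of the paper}

Section \ref{seclocal} proves a local result for bounded data, using an observability inequality in $L^1(\Omega)$. Section \ref{secglobal} contains the global argument and the proof of Theorem \ref{main}. Theorem \ref{thburg} is proved in Section \ref{secburg}, and Section \ref{secrem} describes what is left open. The appendices contain the proofs of two auxiliary results.

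\section{Local null controllability for bounded data}\label{seclocal}

Unless stated otherwise, constants depend only on $T,\gamma,\Gamma,\dom_0$ and the bounds on $d_1,d_2,d_3$.

\subsection{Preliminaries on the state equation}

Put $Ky=\gamma y_{xxxx}-y_{xxx}+y_{xx}$, $Lz=-\Gamma z_{xx}+z_x$, and
\[
AX=(Ky+z_x,\ Lz+y_x),\qquad N(X)=(yy_x,0),\qquad B=\begin{pmatrix}d_1&d_2\\0&d_3\end{pmatrix}.
\]
The operator $A:V\to V'$ is bounded, and
\begin{equation}\label{garding}
\langle AX,X\rangle=\gamma\|y_{xx}\|^2-\|y_x\|^2+\Gamma\|z_x\|^2\ge C^{-1}\|X\|_V^2-C\|X\|^2.
\end{equation}
Hence $S(t)=e^{-tA}$ is an analytic semigroup on $H$, and $\|S(t)g\|_V\le Ct^{-1/2}\|g\|$ for $0<t\le T$. For $0\le a<b\le T$ we study
\begin{equation}\label{abs}
\dd X=(AX+N(X)-B\Z+F)\dd t+\Z\dd W\quad\text{on }(a,b),\qquad X(b)=\xi.
\end{equation}
System \eqref{sys} corresponds to $F=\chi_{\dom_0}h\ee_i$. We call an adapted source or control \emph{admissible} if
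\[
\|F\|_*^2:=\sup_{a\le t\le b}\ \operatorname*{ess\,sup}_\Omega\ \E_t\int_t^b\|F(s)\|^2\dd s<\infty.
\]

\begin{prop}\label{wp}
In a) and b), assume that the terminal data are bounded and that the sources are admissible with the norm of $V'$ in place of that of $H$.
\begin{enumerate}
\item[a)] Equation \eqref{abs} has a solution, which is bounded and satisfies
\begin{equation}\label{E1}
\|X(t)\|^2+\E_t\int_t^b\big(\|X\|_V^2+\|\Z\|^2\big)\dd s\le C\,\E_t\Big(\|\xi\|^2+\int_t^b\|F\|_{V'}^2\dd s\Big).
\end{equation}
The same holds when $N$ is removed.
\item[b)] If $(X',\Z')$ corresponds to $(\xi',F')$ and its first component satisfies $\|y'(t)\|\le M$ on $[a,b]$, then
\begin{multline}\label{E2}
\E_t\Big(\sup_{[t,b]}\|X-X'\|^2+\int_t^b\big(\|X-X'\|_V^2+\|\Z-\Z'\|^2\big)\dd s\Big)\\
\le Ce^{CM^{8/5}}\,\E_t\Big(\|\xi-\xi'\|^2+\int_t^b\|F-F'\|_{V'}^2\dd s\Big).
\end{multline}
\item[c)] For any $\xi$ and any $F\in L^2_\fil(a,b;V')$, a solution such that $\E\exp(\lambda\sup_t\|y(t)\|^{8/5})<\infty$ for all $\lambda>0$ is the only solution.
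\end{enumerate}
\end{prop}

The proof is in Appendix \ref{appwp}. Bounded terminal data are used in the same way for the backward Navier--Stokes equations in \cite{QTY}. It will matter that the constant in \eqref{E2} does not involve the heat component.

We record two consequences. First, solutions can be glued. If $X,X'$ solve \eqref{abs} and $\Omega'\in\fil_a$, then $\mathbf 1_{\Omega'}X+\mathbf 1_{\Omega\setminus\Omega'}X'$ is the solution for the correspondingly glued data. Second, for bounded $\xi$ and admissible $F$,
\begin{equation}\label{mild}
X(t)=\E_t\Big(S(b-t)\xi-\int_t^bS(s-t)\big(N(X)-B\Z+F\big)\dd s\Big).
\end{equation}
Since $\|yy_x\|\le C\|y\|\|y_{xx}\|$ on $H^2_0(\dom)$, estimate \eqref{E1} gives
\begin{equation}\label{Nbound}
\|N(X)-B\Z\|_*\le CM^2\qquad\text{if }\|\xi\|_\infty+\|F\|_*\le M\text{ and }M\ge1.
\end{equation}

\subsection{Two estimates for the deterministic adjoint system}

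The function $(u,v)(t)=S^*(t)g$ solves
\begin{equation}\label{detadj}
u_t+\gamma u_{xxxx}+u_{xxx}+u_{xx}=v_x,\qquad v_t-\Gamma v_{xx}=v_x+u_x,
\end{equation}
with $u=u_x=v=0$ at $x=0,1$.

\begin{lem}\label{interp}
There are $C>0$ and $\theta\in(0,1)$ such that, for $i\in\{1,2\}$, $0<\tau\le1$ and $g\in H$,
\[
\|S^*(\tau)g\|\le e^{C/\tau}\|g\|^{1-\theta}\Big(\int_0^\tau\|(S^*(s)g)_i\|_{L^2(\dom_0)}\dd s\Big)^\theta.
\]
\end{lem}

We prove this in Appendix \ref{appan} by the analyticity method of \cite{AEWZ,EMZ}.

Let $\mathfrak a$ be the complexified form of $A_0=A^*+c_0$. Its skew-symmetric part is of lower order. We can therefore fix $c_0\ge0$ such that $|\operatorname{Im}\mathfrak a(g,g)|\le\operatorname{Re}\mathfrak a(g,g)$. Then $e^{-\zeta A_0}$ is a holomorphic contraction semigroup for $|\arg\zeta|<\pi/4$. For real $g,e\in V$, writing $\mathfrak a(g)=\mathfrak a(g,g)$, we have $|\mathfrak a(g,e)|\le2\mathfrak a(g)^{1/2}\mathfrak a(e)^{1/2}$. The next lemma is a version of the logarithmic convexity of analytic semigroups \cite{KP}.

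\begin{lem}\label{freq}
If $\tau,\Lambda>0$, $\tau\Lambda\ge1$ and $g\in V$, then
\[
\Lambda\|g\|^2\le\mathfrak a(g)+\Lambda e^{70\tau^2\Lambda^2}\|g\|\,\|S^*(\tau)g\|.
\]
\end{lem}

\begin{proof}
We may assume that $\|g\|=1$ and $\mathfrak a(g)\le\Lambda$. The function $e(t)=g-e^{-tA_0}g$ satisfies
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|e\|^2=\mathfrak a(g,e)-\mathfrak a(e)\le\mathfrak a(g)\le\Lambda.
\]
Thus $\|e(t_*)\|\le1/2$ for $t_*=1/(8\Lambda)$.

Set $\Phi(\zeta)=\langle e^{-\zeta A_0}g,g\rangle$. Then $\Phi(t_*)\ge1/2$, $|\Phi|\le1$ in the sector $|\arg\zeta|<\pi/4$, and $|\Phi|\le\|S^*(\tau)g\|$ on $[\tau,\infty)$. The map $\zeta\mapsto(\zeta/\tau)^4$ sends the sector slit along $[\tau,\infty)$ onto $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. The harmonic measure of the slit at $t_*$ is therefore $\frac2\pi\arcsin(t_*^2/\tau^2)\ge\frac2\pi(8\tau\Lambda)^{-2}$. The two-constants theorem gives
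\[
\|S^*(\tau)g\|\ge2^{-32\pi\tau^2\Lambda^2}\ge e^{-70\tau^2\Lambda^2}.\qedhere
\]
\end{proof}

\subsection{The observability inequality}

The adjoint of the linear part of \eqref{abs} is
\begin{equation}\label{adj}
\dd U=-A^*U\dd t+B^{\top}U\dd W,\qquad U(a)\in L^2(\Omega,\fil_a;H).
\end{equation}
To obtain controls that are bounded on $\Omega$, we estimate first moments.

\begin{prop}\label{obs}
There are $C_0,k_0\ge1$ such that, if $k\ge k_0$ and $b-a=5k^{-1/2}$, every solution of \eqref{adj} satisfies
\[
\E\|U(b)\|\le e^{C_0k}\,\E\int_a^b\|U_i\|_{L^2(\dom_0)}\dd t+e^{-k}\,\E\|U(a)\|.
\]
\end{prop}

\begin{proof}
Put $\tau=1/k$, $\Lambda=k^{3/2}$, $m(t)=\E\|U(t)\|$ and $O=\E\int_a^b\|U_i\|_{L^2(\dom_0)}\dd t$. We have $S^*(s)U(t)=\E_tU(t+s)$. Lemma \ref{interp} and the inequalities of Young and Jensen thus give
\begin{equation}\label{smoothobs}
e^{70k}\,\E\|S^*(\tau)U(t)\|\le e^{Ck}O+\tfrac14m(t),\qquad a\le t\le b-\tau.
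\end{equation}

By It\^o's formula and the concavity of the square root, the drift of $(\varepsilon+\|U\|^2)^{1/2}$ is at most
\[
\frac{C\|U\|^2-\mathfrak a(U)}{(\varepsilon+\|U\|^2)^{1/2}}.
\]
Take expectations and let $\varepsilon\to0$. Since $\mathfrak a\ge0$, we get $m'\le Cm$ in the sense of distributions. Using Lemma \ref{freq} instead, and then \eqref{smoothobs}, we get for large $k$
\[
m'\le(C-\Lambda)m+\Lambda e^{70k}\,\E\|S^*(\tau)U\|\le-\tfrac\Lambda2m+\Lambda e^{Ck}O\quad\text{on }(a,b-\tau).
\]
Since $\Lambda(b-a-\tau)\ge4k$, it follows that $m(b)\le Cm(b-\tau)\le Ce^{-2k}m(a)+Ce^{Ck}O$.
\end{proof}

\subsection{Local null controllability result}

\begin{prop}\label{local}
For each $b\in(0,T]$ there is $\delta_0>0$ with the following property. If $\xi$ is $\fil_b$-measurable and $\|\xi\|_\infty\le\delta_0$, then some $h\in L^\infty_\fil(0,b;L^2(\dom_0))$ steers $X(b)=\xi$ to $X(0)=0$.
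\end{prop}

\begin{proof}
We use an iteration of Lebeau--Robbiano type \cite{LR} which also absorbs the quadratic error, as in \cite{ACU}. Let $\|\xi\|_\infty\le\delta$ with $\delta$ small, and put
\[
k=\frac{\log(1/\delta)}{2C_0+1},\qquad a=b-5k^{-1/2}.
\]
By Proposition \ref{obs}, the functional $(e^{C_0k}U_i|_{\dom_0},e^{-k}U(a))\mapsto\E\langle\xi,U(b)\rangle$ has norm at most $\delta$ on a subspace of $L^1_\fil(a,b;L^2(\dom_0))\times L^1(\Omega,\fil_a;H)$. The Hahn--Banach theorem provides an adapted $h$ and an $\fil_a$-measurable $\eta$ such that $\|h(t)\|\le e^{C_0k}\delta$, $\|\eta\|_\infty\le e^{-k}\delta$, and
\[
\E\langle\xi,U(b)\rangle=\E\int_a^b\!\!\int_{\dom_0}hU_i\dd x\dd t+\E\langle\eta,U(a)\rangle
\]
for all solutions of \eqref{adj}. Let $X'$ solve the linear equation with datum $\xi$ and control $h$. It\^o's formula for $\langle X',U\rangle$ shows that $X'(a)=\eta$, and \eqref{E1} gives $\|X'\|\le Ce^{C_0k}\delta\le C\delta^{1/2}$.

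Now $X'$ solves \eqref{abs} with the additional source $-N(X')$, and
\[
\|N(X')\|_{V'}\le C\|X'\|^2\le Ce^{2C_0k}\delta^2=Ce^{-k}\delta.
\]
By \eqref{E2}, the nonlinear solution with the same control satisfies, for small $\delta$,
\[
\|X(a)\|_\infty\le Ce^{-k}\delta\le\delta^{1+\varsigma},\qquad\varsigma=\frac1{4C_0+2}.
\]

Repeat this step on consecutive intervals with $\delta_j=\delta_0^{(1+\varsigma)^j}$. Their total length is at most $C(\log(1/\delta_0))^{-1/2}$, which is less than $b$ for small $\delta_0$. They accumulate at some $t_\infty>0$, and we put $h=0$ on $(0,t_\infty)$. The resulting control is bounded. By continuity $X(t_\infty)=0$, and so $X=0$ on $[0,t_\infty]$.
\end{proof}

\section{Global null controllability}\label{secglobal}

The proof of Theorem \ref{main} has four steps.
\begin{itemize}
\item Step 1: we produce a source in the heat equation, whichever equation carries the control.
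\item Step 2: we show that a large solution is, to leading order, a solution of the heat equation alone.
\item Step 3: we use rare events to bring any bounded datum arbitrarily close to zero in $L^\infty(\Omega;H)$.
\item Step 4: we bring a datum with Gaussian tails to a bounded state.
\end{itemize}

\subsection{Step 1: a source in the heat equation}

We start with an application of the moment method \cite{FR}. For a profile $\psi$ and a scalar function $f$, consider
\begin{equation}\label{heat}
\zeta_s+L\zeta=-f(s)\psi_x\quad\text{in }\dom\times(0,\tau),\qquad\zeta=0\text{ at }x=0,1,\qquad\zeta(0)=g.
\end{equation}

\begin{lem}\label{moment}
There is $\psi\in C_c^4(\dom_0)$ such that the following holds for all $\tau\in(0,1]$.
\begin{enumerate}
\item[a)] For $g=0$, the states $\zeta(\tau)$ with $f\in C_c^\infty(0,\tau)$ are dense in $L^2(\dom)$.
\item[b)] There is $\kappa\in H_0^1(0,\tau;L^2(\dom))$, of norm at most $e^{C/\tau}$, such that $f(s)=\langle\kappa(s),g\rangle$ gives $\zeta(\tau)=0$ for every $g\in L^2(\dom)$.
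\end{enumerate}
\end{lem}

\begin{proof}
The eigenvalues of $L$ are $\lambda_k=\Gamma\pi^2k^2+1/(4\Gamma)$, $k\ge1$. Its eigenfunctions $\varphi_k=\sqrt2e^{x/(2\Gamma)}\sin k\pi x$ form a Riesz basis, with dual basis $\varphi_k^*=\sqrt2e^{-x/(2\Gamma)}\sin k\pi x$.

Let $\psi_0$ be the sixfold convolution of $\mathbf 1_{[0,\ell]}$, and let $\psi=\psi_0(\cdot-x_1)$. For small $\ell$, we have $\psi\in C^4_c(\dom_0)$ for all $x_1$ in some interval. With $\mu_k=-1/(2\Gamma)+\mathrm ik\pi$,
\[
\beta_k:=\langle\psi_x,\varphi_k^*\rangle=-\sqrt2\operatorname{Im}\big(\mu_k^{-5}(e^{\mu_k\ell}-1)^6e^{\mu_kx_1}\big).
\]
Since $|e^{\mu_k\ell}-1|\ge1-e^{-\ell/(2\Gamma)}$, we get $|\beta_k|\ge C^{-1}k^{-5}|\sin(k\pi x_1+\theta_k)|$, with $\theta_k$ independent of $x_1$. By the Borel--Cantelli lemma we can fix $x_1$ such that $|\beta_k|\ge C^{-1}k^{-7}$ for all $k$.

Put $\lambda_0=0$. There are real $q_k\in L^2(0,\tau)$ with
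\[
\int_0^\tau q_k(s)e^{-\lambda_js}\dd s=\delta_{jk}\quad(j,k\ge0),\qquad\|q_k\|_{L^2(0,\tau)}\le e^{C/\tau+Ck};
\]
see \cite{BBGO}, applied to the sequence $\lambda_k+1$. For $k\ge1$, the function $Q_k(s)=\int_0^{\tau-s}q_k$ belongs to $H_0^1(0,\tau)$. An integration by parts shows that $f=Q_k$ steers $0$ to $-\beta_k\varphi_k/\lambda_k$. This proves a), because $C_c^\infty(0,\tau)$ is dense in $H_0^1(0,\tau)$. For b), take
\[
\kappa=\sum_{k\ge1}\lambda_k\beta_k^{-1}e^{-\lambda_k\tau}Q_k\varphi_k^*,
\]
and use $\sum_kk^9e^{Ck-\lambda_k\tau}\le e^{C'/\tau}$.
\end{proof}

We fix this $\psi$ from now on.

\begin{lem}\label{virtual}
Let $f$ be a real It\^o process, $\dd f=f_1\dd t+f_2\dd W$, with $f_1,f_2\in L^2_\fil(a,b;\R)$, and let $h^0$ be admissible. Let $\widehat X=(w,z)$ solve \eqref{abs} with
\[
F=\chi_{\dom_0}h^0\ee_i+(0,f\psi_x).
\]
Assume that $\sup_t(\|w\|+|f|)$ has moments of all orders. Then there is a control $h\in L^2_\fil(a,b;L^2(\dom_0))$ such that
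\[
X=\widehat X+(f\psi,0)\quad\text{if }i=1,\qquad X=\widehat X\quad\text{if }i=2,
\]
solves the controlled equations. If $\widehat X$ is bounded and $f$ is deterministic and smooth, then $h$ is admissible.
\end{lem}

\begin{proof}
For $i=2$, take $h=h^0+f\psi_x$. For $i=1$, add $f_2\psi$ to the first martingale integrand and take
\[
h=h^0+(f_1+d_1f_2)\psi-fK\psi-\big(fw\psi+\tfrac12f^2\psi^2\big)_x.
\]
All the added terms are supported in $\dom_0$, and substitution verifies both equations. The integrability of $h$ follows from $f^2\|w_x\|^2\le f^2\|w\|\|w_{xx}\|$. The last assertion follows from \eqref{E1}.
\end{proof}

\subsection{Step 2: large solutions}

Convection combined with Dirichlet conditions is known to have a damping effect; see \cite{BKZ} for its role in preventing blow-up. We need the following quantitative statement.

\begin{prop}\label{sat}
Let $M\ge1$, and let $X=(y,z)$ solve \eqref{abs} with $F=(F_1,F_2)$ and $\|\xi\|_\infty+\|F\|_*\le M$. Let $(\zeta,Z_\zeta)$ solve the linear Dirichlet problem
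\begin{equation}\label{linheat}
\dd\zeta=(L\zeta-d_3Z_\zeta+F_2)\dd t+Z_\zeta\dd W,\qquad\zeta(b)=z(b).
\end{equation}
Then
\[
\|X(t)-(0,\zeta(t))\|_\infty\le C(b-t)^{-1/2}M^{5/6},\qquad a\le t<b.
\]
\end{prop}

\begin{proof}
The left-hand side of \eqref{E1} is at most $CM^2$. Let $0<\eta\le1/4$. Multiplying $x$ by a cut-off function, we obtain $\vartheta\in C_c^\infty(\dom)$ with
\[
\vartheta_x=1\text{ on }[\eta,1-\eta],\qquad|\vartheta_x|\le C\eta^{-1},\qquad\|\vartheta\|_{H^2}\le C\eta^{-3/2}.
\]
Test the first equation against $\vartheta$, integrate over $(t,b)$, and apply $\E_t$. Every term except the convection term is linear in $(X,\Z,F)$. Hence
\[
\Big|\E_t\int_t^b\!\!\int_\dom y^2\vartheta_x\dd x\dd s\Big|\le CM\eta^{-3/2}.
\]
Within distance $\eta$ of the boundary we have $|y|\le\eta^{3/2}\|y_{xx}\|$, so that $\int_\dom y^2|1-\vartheta_x|\dd x\le C\eta^3\|y_{xx}\|^2$. With $\eta=M^{-2/9}/4$, we obtain
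\begin{equation}\label{ysmall}
\E_t\int_t^b\|y\|^2\dd s\le C\big(M\eta^{-3/2}+M^2\eta^3\big)\le CM^{4/3}.
\end{equation}

The process $z-\zeta$ solves the equation in \eqref{linheat} with zero terminal value and source $y_x$. Since $\|y_x\|_{H^{-1}}\le\|y\|$, the linear energy estimate and \eqref{ysmall} give $\|z(t)-\zeta(t)\|^2\le CM^{4/3}$.

Finally, apply It\^o's formula to $\|y\|^2$. For $t\le s\le b$,
\begin{align*}
\|y(t)\|^2&\le\E_t\|y(s)\|^2+C\,\E_t\int_t^s\|y\|\big(\|y\|+\|z_x\|+\|\Z\|+\|F_1\|\big)\dd r\\
&\le\E_t\|y(s)\|^2+CM^{5/3},
\end{align*}
by the Cauchy--Schwarz inequality and \eqref{ysmall}. Average over $s\in(t,b)$ and use \eqref{ysmall} again.
\end{proof}

\subsection{Step 3: rare events and approximate controllability}

Fix $b\in(0,T]$ and $\xi\in L^\infty(\Omega,\fil_b;H)$. For $0\le t_0<b$, let $\reach(t_0)$ be the closure in $L^\infty(\Omega,\fil_{t_0};H)$ of the set of states $X(t_0)$ reached from $X(b)=\xi$ by admissible controls.

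\begin{lem}\label{kick}
For every $g\in L^2(\dom)$, we have $\reach(t_0)+(0,g)\subset\reach(t_0)$.
\end{lem}

\begin{proof}
Let $X^0$ be a trajectory with admissible control $h^0$. It is enough to approximate $X^0(t_0)+(0,g)$. By Lemma \ref{moment} a) and a time reversal, we may assume that $g=\zeta(t_0)$, where the deterministic function $\zeta$ solves
\[
\zeta_t=L\zeta+f\psi_x,\qquad\zeta(b)=0,\qquad f\in C_c^\infty(t_0,b).
\]
Below, constants may depend on $\xi,h^0,f$ and $b-t_0$, but not on the parameters $M\ge2$ and $\delta>0$. All remainders are measured in $L^\infty(\Omega;H)$. We take $\delta<(b-t_0)/2$ so small that $f=0$ on $[t_0,t_0+\delta]$.

\smallskip
\emph{A large trajectory.} Let $\widehat X^M$ solve \eqref{abs} with datum $\xi$ and source $\chi_{\dom_0}h^0\ee_i+(0,Mf\psi_x)$. By linearity, the associated solution of \eqref{linheat} is $M\zeta+O(1)$. Lemma \ref{virtual} gives an admissible control $h^M$ whose trajectory $X^M$ equals $\widehat X^M$ wherever $f=0$. Proposition \ref{sat} then yields
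\[
X^M(t_0+\delta)=M(0,\zeta(t_0+\delta))+O(M^{5/6}).
\]

\emph{A rare event.} Choose an event $\Omega_M$ of probability $1/M$ that depends only on $W(t_0+\delta)-W(t_0)$. Define
\[
h=\begin{cases}h^0&\text{on }(t_0,t_0+\delta),\\
\mathbf 1_{\Omega_M}h^M+\mathbf 1_{\Omega\setminus\Omega_M}h^0&\text{on }(t_0+\delta,b).\end{cases}
\]
This control is adapted and admissible. By gluing, its trajectory $X$ satisfies
\[
(X-X^0)(t_0+\delta)=\mathbf 1_{\Omega_M}\big(M(0,\zeta(t_0+\delta))+O(M^{5/6})\big).
\]
Since $\Omega_M$ is independent of $\fil_{t_0}$,
\[
\E_{t_0}(X-X^0)(t_0+\delta)=(0,\zeta(t_0+\delta))+O(M^{-1/6}).
\]

\emph{Averaging.} On $(t_0,t_0+\delta)$, the trajectories $X$ and $X^0$ have the same control, and their terminal values are bounded by $CM$. Subtract their representations \eqref{mild}. By \eqref{Nbound} and the Cauchy--Schwarz inequality,
\[
(X-X^0)(t_0)=S(\delta)(0,\zeta(t_0+\delta))+O(M^{-1/6})+O(M^2\delta^{1/2}).
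\]
The first term tends to $(0,g)$ as $\delta\to0$. We conclude by choosing first $M$ large and then $\delta$ small.
\end{proof}

Next we pass from the heat component to the other one by two large impulses. This is the scaling argument of geometric control theory, as used for instance in \cite{AS}.

\begin{lem}\label{transfer}
For every $G\in L^2(\dom)$, we have $\reach(t_0)+(G,0)\subset\reach(t_0)$.
\end{lem}

\begin{proof}
We may assume that $G\in C_c^\infty(\dom)$. Let $X^0=(y^0,z^0)$ be a trajectory with admissible control $h^0$. Put $g(x)=-\int_0^xG$ and $t_1=t_0+\sigma<b$. By Lemma \ref{kick} at time $t_1$, some admissible control on $(t_1,b)$ gives
\[
\|X(t_1)-X^0(t_1)-(0,g/\sigma)\|_\infty\le\sigma.
\]
On $(t_0,t_1)$ we use the control $h^0$ and compare $X$ with
\[
X'=X^0+(p,\zeta/\sigma),\qquad p(t)=\frac{t_1-t}\sigma\,G,\qquad\zeta(t)=e^{-(t_1-t)L}g.
\]
Since $p_t=g_x/\sigma$, the process $X'$ solves \eqref{abs} with source $\chi_{\dom_0}h^0\ee_i-\rho$, where
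\[
\rho=\Big(Kp+\big(y^0p+\tfrac12p^2\big)_x+\frac{(\zeta-g)_x}\sigma,\ p_x\Big).
\]
All terms of $\rho$ except the one containing $\zeta-g$ are bounded in $V'$, uniformly in $\sigma$. For that term, note that $\partial_x$ maps $H_0^2$ into $H_0^1$. Therefore
\[
\|(\zeta(t)-g)_x\|_{H^{-2}}^2\le C\|\zeta(t)-g\|_{H^{-1}}^2\le C\Big(\int_t^{t_1}\|\zeta\|_{H_0^1}\dd s\Big)^2\le C\sigma\epsilon(\sigma),
\]
where $\epsilon(\sigma)=\int_0^\sigma\|e^{-sL}g\|_{H^1_0}^2\dd s\to0$ as $\sigma\to0$. Hence $\int_{t_0}^{t_1}\|\rho\|_{V'}^2\dd t\le C(\sigma+\epsilon(\sigma))$.

The first component $y^0+p$ of $X'$ is bounded independently of $\sigma$. Estimate \eqref{E2} thus gives
\[
\|X(t_0)-X^0(t_0)-(G,\zeta(t_0)/\sigma)\|_\infty\longrightarrow0\qquad\text{as }\sigma\to0.
\]
By Lemma \ref{kick}, $X(t_0)-(0,\zeta(t_0)/\sigma)$ belongs to $\reach(t_0)$ for each $\sigma$. Since $\reach(t_0)$ is closed, it contains $X^0(t_0)+(G,0)$.
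\end{proof}

\begin{prop}\label{approx}
For every bounded $\xi$ and every $t_0<b$, the set $\reach(t_0)$ contains all deterministic elements of $H$. In particular, it contains $0$.
\end{prop}

\begin{proof}
Let $X^0$ be the uncontrolled trajectory. In \eqref{mild} with $t=t_0$, split the integral at $t_0+1/n$. By \eqref{Nbound} and the smoothing property of $S$, $X^0(t_0)$ is the sum of a term bounded by $C_n$ in $V$ and a term bounded by $Cn^{-1/2}$ in $H$. These constants are deterministic and depend on $\|\xi\|_\infty$. Hence $X^0(t_0)$ lies almost surely in a fixed compact subset of $H$.

Given $X_*\in H$ and $\varepsilon>0$, we can therefore find a finite partition $\{\Omega_j\}\subset\fil_{t_0}$ and vectors $G_j\in H$ such that $\|X^0(t_0)+G_j-X_*\|\le\varepsilon$ on $\Omega_j$. Lemmas \ref{kick} and \ref{transfer} provide admissible controls $h^j$ that reach $X^0(t_0)+G_j$ up to an error $\varepsilon$. By gluing, the control $\sum_j\mathbf 1_{\Omega_j}h^j$ gives $\|X(t_0)-X_*\|_\infty\le2\varepsilon$.
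\end{proof}

\subsection{Step 4: unbounded terminal data}

Proposition \ref{sat} also lets us replace a large bound $R$ by a smaller power of $R$, in a time of order $1/\log R$. The next lemma leaves a prescribed part $z^\flat$ of the heat component untouched. This will make the control very small outside rare events.

\begin{lem}\label{descent}
There is $C_1$ with the following property. Let $\tau=b-a\le1$ and $R\ge1$. Let $\xi=(y_b,z_b)$ and $z^\flat$ be $\fil_b$-measurable, with $\|\xi\|_\infty,\|z^\flat\|_\infty\le R$. There is an It\^o process $f$, with $\dd f=f_1\dd t+f_2\dd W$ and $f(a)=f(b)=0$, which depends linearly on $z_b-z^\flat$ and satisfies
\begin{equation}\label{flin}
\E\sup_t|f|^2+\E\int_a^b(f_1^2+f_2^2)\dd t\le e^{C_1/\tau}\,\E\|z_b-z^\flat\|^2.
\end{equation}
Moreover, the solution $\widehat X$ of \eqref{abs} with $F=(0,f\psi_x)$ satisfies
\begin{equation}\label{desc}
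\sup_t\big(\|\widehat X\|+|f|\big)\le e^{C_1/\tau}R,\qquad\|\widehat X(a)\|_\infty\le\|z^\flat\|_\infty+e^{C_1/\tau}R^{5/6}.
\end{equation}
\end{lem}

\begin{proof}
Let $m$ and $m^\flat$ solve the $L^2(\dom)$-valued backward equation $\dd m=-d_3\nu\dd t+\nu\dd W$, with terminal values $z_b-z^\flat$ and $z^\flat$. The coefficient $d_3$ is scalar. By Girsanov's theorem, both processes are martingales under an equivalent measure, so $\|m\|\le2R$ and $\|m^\flat\|\le\|z^\flat\|_\infty$.

Put $f(t)=\langle\kappa(b-t),m(t)\rangle$, with $\kappa$ from Lemma \ref{moment} b). It\^o's formula and the usual $L^2$ estimate for $(m,\nu)$ give \eqref{flin}. The first bound in \eqref{desc} follows from \eqref{E1}.

Let $\Phi(s)g$ denote the solution of \eqref{heat} with control $\langle\kappa,g\rangle$. The solution of \eqref{linheat} with $F_2=f\psi_x$ is
\[
\zeta(t)=\Phi(b-t)m(t)+e^{-(b-t)L}m^\flat(t).
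\]
Indeed, the products of both sides with $\varphi_k^*$ solve the same scalar backward equation. Since $\Phi(\tau)=0$ and $e^{-sL}$ is a contraction, we have $\|\zeta(a)\|_\infty\le\|z^\flat\|_\infty$. The second bound in \eqref{desc} now follows from Proposition \ref{sat} with $M=e^{C/\tau}R$.
\end{proof}

\begin{prop}\label{tails}
There are $T_0\in(T/2,T)$ and $R_0$ with the following property. For every $\xi=(y_T,z_T)$ satisfying \eqref{gauss}, there are $h\in L^2_\fil(T_0,T;L^2(\dom_0))$ and a solution of \eqref{sys} on $[T_0,T]$ such that
\[
\|X(T_0)\|_\infty\le R_0,\qquad\E\exp\Big(\lambda\sup_{[T_0,T]}\|X\|^{8/5}\Big)<\infty\quad\text{for all }\lambda>0.
\]
\end{prop}

\begin{proof}
For $j\ge0$ put
\[
R_j=R_0^{(9/8)^j},\qquad\tau_j=\frac{32C_1}{\log R_j},\qquad T_j=T-\sum_{l\ge j}\tau_l,\qquad M_j=e^{C_1/\tau_j}R_{j+1}=R_j^{37/32}.
\]
Take $R_0$ so large that $\tau_0\le1$, $T_0>T/2$ and
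\begin{equation}\label{half}
e^{C_1/\tau_j}R_{j+1}^{5/6}=R_j^{31/32}\le R_j/2.
\end{equation}

\emph{Approximate trajectories.} Let $\xi_j=\xi\mathbf 1_{\{\|\xi\|\le c_1R_j\}}$, and let $U^j$ be the uncontrolled solution with terminal value $\xi_j$. By \eqref{E1}, we can fix $c_1\in(0,1)$ such that $\|U^j\|\le R_j/2$ for all $j$.

For $n\ge1$ we define $(\widehat X^n,f^n)$ on $[T_0,T]$. On $[T_n,T]$, put $\widehat X^n=U^n$ and $f^n=0$. Then, for $j=n-1,\dots,0$, apply Lemma \ref{descent} on $[T_j,T_{j+1}]$ with
\[
R=R_{j+1},\qquad\text{datum }\widehat X^n(T_{j+1}),\qquad z^\flat=\text{the second component of }U^j(T_{j+1}).
\]
By \eqref{desc}, \eqref{half} and downward induction,
\begin{equation}\label{levels}
\|\widehat X^n(T_j)\|_\infty\le R_j\quad(0\le j\le n),\qquad\sup_{[T_0,T]}\big(\|\widehat X^n\|+|f^n|\big)\le M_{n-1}.
\end{equation}
The pair $(\widehat X^n,f^n)$ also obeys this rule for $j=n$, because $z_b-z^\flat=0$ there.

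\smallskip
\emph{Convergence.} From now on, $c,C>0$ may depend on $\xi$. Let $D_n$ be the distance between $(\widehat X^n,\widehat\Z^n,f^n)$ and $(\widehat X^{n+1},\widehat\Z^{n+1},f^{n+1})$ on $[T_0,T]$, in the mean-square norms on the left of \eqref{E2} and \eqref{flin}. By \eqref{gauss},
\[
\E\|\xi_{n+1}-\xi_n\|^2\le R_{n+1}^2\,\PP(\|\xi\|>c_1R_n)\le Ce^{-cR_n^2}.
\]
On $[T_{n+1},T]$ both trajectories are uncontrolled, and \eqref{E2} multiplies this bound by at most $\exp(CR_n^{8/5})$. On each $[T_j,T_{j+1}]$ with $j\le n$, both obey the rule above with the same $z^\flat$. By linearity, \eqref{flin} applies to the difference of the two processes $f$. Together with \eqref{E2}, it multiplies the bound by at most $\exp(CM_j^{8/5})=\exp(CR_j^{37/20})$. Since $\sum_{j\le n}R_j^{37/20}\le CR_n^{37/20}$ and $37/20<2$, we obtain
\begin{equation}\label{cauchy}
D_n^2\le C\exp\big(CR_n^{37/20}-cR_n^2\big)\le C'e^{-cR_n^2/2}.
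\end{equation}
The sequence therefore converges to some $(\widehat X,\widehat\Z,f)$. Here $f$ is an It\^o process with square-integrable coefficients, and
\[
f(T_0)=f(T)=0,\qquad\widehat X(T)=\xi,\qquad\|\widehat X(T_0)\|_\infty\le R_0.
\]

\emph{The limit.} Put $\Theta=\sup_t(\|\widehat X\|+|f|)$. By \eqref{levels}, \eqref{cauchy} and Chebyshev's inequality, $\PP(\Theta>M_{n-1}+1)\le Ce^{-cR_n^2}$. Splitting $\Omega$ according to the size of $\Theta$, we get
\[
\E e^{\lambda\Theta^{8/5}}\le e^{\lambda(M_0+1)^{8/5}}+C\sum_{n\ge1}\exp\big(C\lambda R_n^{37/20}-cR_n^2\big)<\infty.
\]
The convergence of $\widehat X^n$ is almost surely uniform in time, and $N:H\to V'$ is Lipschitz on bounded sets. Hence $\widehat X$ solves \eqref{abs} with $F=(0,f\psi_x)$. Lemma \ref{virtual} with $h^0=0$ gives the required control and solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\delta_0$ be given by Proposition \ref{local} for $b=T/4$. On $[T_0,T]$, Proposition \ref{tails} leads to a bounded state $X(T_0)$. On $[T/4,T_0]$, Proposition \ref{approx} leads to $\|X(T/4)\|_\infty\le\delta_0$. On $[0,T/4]$, Proposition \ref{local} leads to $X(0)=0$.

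The concatenated control belongs to $L^2_\fil(0,T;L^2(\dom_0))$. The state is bounded on $[0,T_0]$ and has the exponential moments of Proposition \ref{tails} on $[T_0,T]$. By Proposition \ref{wp} c), it is the only solution.
\end{proof}

\section{Adapted controls for the Burgers equation}\label{secburg}

\begin{proof}[Proof of Theorem \ref{thburg}]
In reversed time $s$, deterministic trajectories of \eqref{burg} solve $y_s-y_{xx}+yy_x=-\chi_{\dom_0}h$. Let $\mathcal S_s$ be the uncontrolled flow, and put $\tau=T/5$. Here $\|\cdot\|$ is the norm of $L^2(\TT)$.

\smallskip
\emph{Averaging.} Let $\xi$ be a bounded $C(\TT)$-valued function of $W(b)-W(b-\delta)$. Consider
\[
y(t)=\E_t\Big(e^{(b-t)\partial_x^2}\xi-\tfrac12\int_t^be^{(r-t)\partial_x^2}(y^2)_x\dd r\Big),\qquad b-\delta\le t\le b.
\]
The operator $e^{r\partial_x^2}\partial_x$ has norm at most $Cr^{-1/2}$ on $C(\TT)$. For small $\delta$, the contraction principle gives a bounded solution that depends only on the increments of $W$ after $b-\delta$. By the linear theory it solves \eqref{burg} with $h=0$. The state $y(b-\delta)$ is deterministic and equals $e^{\delta\partial_x^2}\E\xi+O(\delta^{1/2})$, with a constant depending only on the bound of $\xi$.

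\smallskip
\emph{Adding a constant.} Start from a deterministic $g\in C(\TT)$ and use the feedback $h=M(y-M)$, with $M\ge2\max|g|$ large. Then $v=y/M$ solves
\[
v_s-v_{xx}+Mvv_x=M\chi_{\dom_0}(1-v).
\]
The maximum principle gives $-1/2\le v\le1$. By the energy identity, $\|1-v\|$ is nonincreasing and $\int_0^\tau\!\int_{\dom_0}(1-v)^2\le C/M$. Test the equation against a smooth periodic function whose derivative is $1$ outside $\dom_0$. This gives $\int_0^\tau\!\int_\TT(1-v^2)\le CM^{-1/2}$. Since $1-v\le2(1-v^2)$, we conclude that $\|1-v(\tau)\|\to0$ as $M\to\infty$.

Given $\Lambda>0$, use this feedback only on an event of probability $\Lambda/M$, determined in the adjacent earlier interval of length $\delta$. Use no control elsewhere. Taking $M$ large and then $\delta$ small, we reach in time $\tau+\delta$ a deterministic continuous state arbitrarily close in $L^2$ to $\mathcal S_\tau g+\Lambda$. The feedback $M(y+M)$ gives $\mathcal S_\tau g-\Lambda$ in the same way.

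\smallskip
\emph{Transport through the control region.} We follow Coron's return method \cite{Cor}. Let $g_1=\mathcal S_\tau y_T$, which is smooth, and first reach a state within $1/\Lambda$ of $g_1+\Lambda$. Take $\chi_0\in C_c^\infty(\dom_0)$ with integral one, restart $s$ from $0$, and put
\[
p(s,x)=g_1(x-\Lambda s)\Big(1-\int_{x-\Lambda s}^x\chi_0\Big),\qquad h(s,x)=\Lambda\chi_0(x)g_1(x-\Lambda s).
\]
Then $p_s+\Lambda p_x=-h$, $p(0)=g_1$ and $p(1/\Lambda)=0$. On $[0,1/\Lambda]$, the function $p$ and its space derivatives are bounded independently of $\Lambda$. The error $e=y-\Lambda-p$ solves
\[
e_s-e_{xx}+\Lambda e_x+(pe)_x+ee_x=p_{xx}-pp_x.
\]
The energy estimate gives $\|y(1/\Lambda)-\Lambda\|\le C/\Lambda$.

The uncontrolled flow does not increase $\|y-\Lambda\|$. Adding the constant $-\Lambda$ as above therefore leads to a deterministic state of norm $O(1/\Lambda)$. For large $\Lambda$, the total time used is less than $T/2$. The classical local null controllability of the Burgers equation \cite{FI} completes the proof.
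\end{proof}

\section{Further remarks and conclusions}\label{secrem}

\begin{enumerate}
\item \emph{Square-integrable data.} The linear theorem of \cite{HP} allows every datum in $L^2(\Omega;H)$, and Theorem \ref{main} does not. Condition \eqref{gauss} serves to dominate the factor $e^{CM^{8/5}}$ in \eqref{E2}. For a general square-integrable datum, we do not know whether \eqref{sys} has a solution at all.

\item \emph{The coefficient $d_3$.} Its independence of $x$, also assumed in \cite{HP}, is used only in Step 4. For bounded terminal data that step is not needed. Theorem \ref{main} then holds with $d_3\in L^\infty_\fil(0,T;L^\infty(\dom))$.

\item \emph{The deterministic system.} Theorem \ref{main} does not imply that \eqref{det} is globally null controllable in small time. Theorem \ref{thburg} shows that such an implication is false in general. Adapted controls give access to convex combinations of reachable states, much as relaxed controls give access to convex combinations of velocities.

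\item \emph{The forward system.} Lemma \ref{kick} relies on the conditional expectation in \eqref{mild}, which has no counterpart for forward equations. The local question for the forward system raised in \cite[Section 4]{HP} is not addressed here.
\end{enumerate}

\appendix

\section{Well-posedness results}\label{appwp}

\begin{proof}[Proof of Proposition \ref{wp}]
We use the linear variational theory \cite{Ben,DM}. Under \eqref{garding}, equation \eqref{abs} without $N$ has a unique square-integrable solution for $\xi\in L^2(\Omega,\fil_b;H)$ and $F\in L^2_\fil(a,b;V')$. This solution has continuous paths in $H$, and It\^o's formula holds for $\|X\|^2$.

a) For $\phi\in H_0^2(\dom)$ we have $\langle yy_x,\phi\rangle=-\frac12\int_\dom y^2\phi_x$. Thus $N:H\to V'$ is Lipschitz on bounded sets, $\|N(X)\|_{V'}\le C\|y\|^2$, and $\langle N(X),X\rangle=0$ on $V$. The map
\[
N_R(X)=\min(1,R/\|X\|)^2N(X)
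\]
is globally Lipschitz from $H$ to $V'$ and has the same cancellation. A contraction argument in the norm $(\E\int_a^be^{\beta t}\|X\|^2\dd t)^{1/2}$, with $\beta$ large, solves the equation with $N_R$ in place of $N$.

Apply It\^o's formula to $e^{Ct}\|X\|^2$ and take $\E_t$. With \eqref{garding} and Young's inequality, this gives \eqref{E1} with a constant independent of $R$. For large $R$ we therefore have $\|X\|\le R$, so that $N_R(X)=N(X)$.

b) Put $e=y-y'$. The Gagliardo--Nirenberg inequalities give
\[
|\langle N(X)-N(X'),X-X'\rangle|=\Big|\int_\dom y'ee_x\Big|\le C\|y'\|\|e\|^{5/4}\|e_{xx}\|^{3/4}\le\varepsilon\|e_{xx}\|^2+C_\varepsilon\|y'\|^{8/5}\|e\|^2.
\]
It\^o's formula for $e^{C(1+M^{8/5})t}\|X-X'\|^2$ gives the integral terms of \eqref{E2}. The conditional Burkholder--Davis--Gundy inequality then gives the supremum.

c) Let $X'$ have the stated moments, and let $X$ be another solution with the same data. By the computation in b),
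\[
\exp\Big(C\int_a^t(1+\|y'\|^{8/5})\dd s\Big)\|X(t)-X'(t)\|^2
\]
is a nonnegative local submartingale. Its supremum is integrable, by Definition \ref{defsol} and the Cauchy--Schwarz inequality. It is therefore a submartingale. Since it vanishes at $b$, it vanishes identically.
\end{proof}

\section{Proof of Lemma \ref{interp}}\label{appan}

Let $U=(u,v)=S^*(\cdot)g$, $t\in[\tau/2,\tau]$ and $J\ge1$. The semigroup is analytic, and the domain of $A^*$ embeds in $H^4\times H^2$. Hence, with $\mu^2=C(J+1)/\tau\ge1$,
\[
\|\partial_t^lU(t)\|_{H^4\times H^2}\le C\mu^{2l+2}\|g\|,\qquad0\le l\le J.
\]
We claim that, for a constant $C_2$ independent of $J$ and $\tau$,
\begin{equation}\label{xder}
\|\partial_x^j\partial_t^lU(t)\|\le C_2^{j+1}\mu^{j+2l+2}\|g\|,\qquad j+l\le J.
\end{equation}
This is already known for $u$ when $j\le4$ and for $v$ when $j\le2$. For larger $j$, system \eqref{detadj} gives
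\[
\gamma\partial_x^ju=-\partial_x^{j-4}u_t-\partial_x^{j-1}u-\partial_x^{j-2}u+\partial_x^{j-3}v,\qquad
\Gamma\partial_x^jv=\partial_x^{j-2}v_t-\partial_x^{j-1}v-\partial_x^{j-1}u.
\]
Apply $\partial_t^l$. On the right, the number of space derivatives decreases, and neither $j+l$ nor $j+2l$ increases. So \eqref{xder} follows by induction on $j$.

Take $J=j+l\ge1$, and use $J^J\le e^JJ!$ and $(J\tau)^{-j/2}\le e^{1/(2\tau)}$. With the Sobolev inequality, we find that $\Psi(s,x)=U_i(\tau s,x)$ satisfies
\[
|\partial^\alpha\Psi|\le\mathcal M\,C^{|\alpha|}|\alpha|!\quad\text{on }\Pi=[\tfrac12,1]\times[0,1],\qquad\mathcal M=e^{C/\tau}\|g\|.
\]
We now use the propagation of smallness for analytic functions, namely \cite[Theorem 4]{AEWZ} and a chain of balls. For a function with these bounds and a fixed set $E\subset\Pi$ of positive measure, it gives
\[
\sup_\Pi|\Psi|\le C\mathcal M^{1-\theta}\Big(\int_E|\Psi|\Big)^\theta,
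\]
with $C$ and $\theta\in(0,1)$ independent of $\Psi$ and $\mathcal M$. We take $E=(\frac12,1)\times\dom_0$. Since $\|\Psi\|_{C^4}^2\le C\|\Psi\|_{C^0}\|\Psi\|_{C^8}$, the same bound holds in $C^4(\Pi)$ with $\theta/2$ in place of $\theta$.

The $i$-th equation of \eqref{detadj} expresses the space derivative of the other component through derivatives of $U_i$ of order at most four. That component vanishes at $x=0$. Therefore $\|U(\tau)\|\le C\tau^{-1}\|\Psi\|_{C^4(\Pi)}$. Absorbing the powers of $\tau^{-1}$ into $e^{C/\tau}$ proves the lemma. \qed

\end{document}
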